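# PAC Learning with Constant-Partition Classification Noise by Shuffling and Cutting the Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider PAC learning with *constant-partition classification noise* (CPCN), in which each of a constant number of regions of the labelled example space has its own unknown noise rate. Decatur proved that every concept class learnable by statistical queries is learnable in this model. We give a short proof in which no noise rate is guessed or approximated. The learner deals its sample into a constant number of piles and shuffles them. It then tries every way of cutting the piles, labelling the tops 1 and the bottoms 0. One of these polynomially many relabellings is *exactly* a sample with uniform noise of a known rate.

The same argument proves the stronger theorem CN = CPCN of Ralaivola, Denis and Magnan. In a final section, which the main proof does not use, we also obtain time and sample bounds of the form given by Decatur.

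## 1 Introduction

We consider learning from mislabelled examples in the *probably approximately correct* (PAC) model of Valiant [12]. In the *classification noise* (CN) model of Angluin and Laird [1], all labels are flipped with the same probability. Kearns [6] showed that algorithms based on *statistical queries* (SQ) can be made to tolerate such noise. Decatur [4] extended this result to CPCN, where the probability of a flip depends on the region containing the correctly labelled example. The learner knows the regions, but knows only an upper bound on their rates.

We know of two proofs of Decatur's theorem. His own splits each query into $k^2$ pieces, where $k$ is the number of regions, and solves a pair of linear equations for each piece. It then bounds the sensitivity of the solution to errors in the rates, runs the SQ algorithm over a fine grid of guessed rates, and tests the resulting hypotheses. The sensitivity calculation and the proof for the test are omitted there.

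The second proof combines Kearns's theorem with the result of Ralaivola, Denis and Magnan [10] that CN learnability implies CPCN learnability. They use two reductions, from CPCN to class-conditional noise and from class-conditional noise to CN. As we recall their argument, the first learns on each part of the domain separately, and the second searches a grid for extra flipping probabilities that make the noise nearly uniform.

Both proofs approximate unknown real parameters, and so must show that a nearly correct value is good enough. We remove this step. Adding noise to an example amounts to comparing a random number with a threshold. Although the right threshold is unknown, it can split $m$ given numbers in only $m+1$ ways. By trying them all, the learner is certain to try the very split that the right threshold produces. One exact reduction therefore removes both the non-uniformity of the rates and the fact that they are unknown. It needs no decomposition of queries, no grid, no sensitivity bound and no intermediate noise model. Its analysis consists of drawing a line through two points.

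Several ingredients come from earlier work. Grouping examples by a pair of regions and ending with a hypothesis test are as in [4]. Equalizing rates by adding noise is the idea of [10], and also appears in Liu and Wang [7]. Generating coins of every bias from one uniform number is a standard coupling. We have not seen the enumeration of cuts used for this problem before.

Sections 2 and 3 give the models and prove the two standard facts we need. Section 4 proves the main theorem. Our algorithm is polynomial, but of higher degree than Decatur's, and Section 5 shows how to lower the degree.

## 2 PAC, CN and SQ Models

A target $f:X\to\{0,1\}$ from a class $\mathcal F$ and a distribution $D$ on $X$ are hidden from the learner. We write $\mathrm{err}(h)=\Pr_{x\sim D}[h(x)\ne f(x)]$. Given accuracy $\varepsilon$ and confidence $\delta$, a PAC learner must output, with probability at least $1-\delta$, a hypothesis with $\mathrm{err}(h)\le\varepsilon$. Its running time must be polynomial in $1/\varepsilon$, $1/\delta$ and the size parameter $n$.

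The oracle $EX^{\eta}_{CN}(f,D)$ draws $x$ from $D$ and returns $\langle x,\ell\rangle$, where $\ell=\neg f(x)$ with probability $\eta$ and $\ell=f(x)$ otherwise. As in [4], a noise-tolerant learner is given a bound $\eta_b<1/2$ on all noise rates. We put
$$\gamma=1/2-\eta_b$$
and also allow time polynomial in $1/\gamma$.

An SQ algorithm sees no examples. It adaptively chooses predicates $\chi:X\times\{0,1\}\to\{0,1\}$ and receives $P_\chi=\mathbf E_{x\sim D}\,\chi(x,f(x))$ to within a tolerance that it specifies. It makes at most $N$ queries, each of tolerance at least $\tau\in(0,1]$, where $N$ and $1/\tau$ are polynomially bounded. Predicates and hypotheses can be evaluated in polynomial time. Whenever we run an algorithm on data that may violate its assumptions, we abandon the run if it exceeds its resource bounds.

The only outside result used in the main proof is Hoeffding's inequality [5]. It states that the average of $s$ independent variables with values in an interval of length $w$ differs from its mean by $t$ or more with probability at most $2e^{-2st^2/w^2}$.

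We need only the easy case of Kearns's theorem, in which the noise rate is known exactly.

**Theorem 1 (Kearns)** *If $\mathcal F$ is learnable by statistical queries, then $\mathcal F$ is PAC learnable from $EX_{CN}^{\eta_b}(f,D)$ by a learner that is given $\eta_b$.*

**Proof:** Run the SQ algorithm with confidence $\delta/2$, and answer each query $\chi$ by averaging
$$\frac{(1-\eta_b)\,\chi(x,\ell)-\eta_b\,\chi(x,\neg\ell)}{1-2\eta_b}$$
over fresh examples. In the mean of this quantity given $x$, the terms in $\chi(x,\neg f(x))$ cancel and $\chi(x,f(x))$ remains. Its values lie in an interval of length $1/(2\gamma)$. With $\lceil\ln(4N/\delta)/(8\gamma^2\tau^2)\rceil$ examples per query, all answers are therefore within $\tau$ with probability at least $1-\delta/2$. □

## 3 Constant-Partition Classification Noise

**Definition 1** *Let $\Pi=\{\pi_1,\dots,\pi_k\}$ partition $X\times\{0,1\}$ into a constant number of regions, with rates $\eta_1,\dots,\eta_k\in[0,\eta_b]$. The oracle $EX^{\Pi,\eta}_{CPCN}(f,D)$ draws $x$ from $D$ and finds the region $\pi_i$ containing $\langle x,f(x)\rangle$. It returns $\langle x,\neg f(x)\rangle$ with probability $\eta_i$, and $\langle x,f(x)\rangle$ otherwise.*

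**Definition 2** *A class is* CPCN learnable *if it is PAC learnable from every such oracle by an algorithm that is given $\eta_b$ and the membership predicates of the regions, but not the rates.*

Hypotheses can be compared on noisy data by counting disagreements. The argument is standard; see Sloan [11] and [8, Proposition 3] for results of this kind.

**Theorem 2** *Suppose that one of $G$ hypotheses has error at most $\gamma\varepsilon$. With probability at least $1-\delta$, a hypothesis with the fewest disagreements on $\lceil 2\ln(2G/\delta)/(\gamma\varepsilon)^2\rceil$ fresh CPCN examples has error at most $\varepsilon$.*

**Proof:** Let $R(h)$ be the probability that $h$ disagrees with a noisy example. At a point where $h(x)\ne f(x)$ and the rate is $\eta_i$, the chance that $h$ disagrees exceeds the chance that $f$ does by $1-2\eta_i\in[2\gamma,1]$. Hence
$$2\gamma\,\mathrm{err}(h)\;\le\;R(h)-R(f)\;\le\;\mathrm{err}(h).\tag{1}$$
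By Hoeffding's inequality, with probability at least $1-\delta$ all $G$ observed disagreement rates are within $\gamma\varepsilon/2$ of their means. The selected $h$ then has $R(h)$ at most $\gamma\varepsilon$ above that of the good hypothesis. Thus $R(h)-R(f)\le2\gamma\varepsilon$, and (1) gives $\mathrm{err}(h)\le\varepsilon$. □

The testing statement in [4] assumes only a hypothesis of error $\varepsilon/2$, which is not enough. Let $h_1$ err on mass $\varepsilon/2$ where the rate is $0$, and let $h_2$ err on mass $2\varepsilon$ where the rate is $0.45$. Their values of $R(h)-R(f)$ are $0.5\varepsilon$ and $0.2\varepsilon$, so a large sample selects $h_2$. Asking for accuracy $\gamma\varepsilon$ repairs this at polynomial cost.

## 4 CPCN Learning from SQ Algorithms

We now prove the main theorem of [4].

**Theorem 3 (Decatur)** *Every concept class learnable by statistical queries is CPCN learnable.*

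**Proof:** Let $B$ be the learner of Theorem 1 with accuracy $\gamma\varepsilon$ and confidence $\delta/3$, and let $m$ be its sample size. Our algorithm has three steps.

1. **Shuffle.** Draw $m$ CPCN examples. Put $\langle x,\ell\rangle$ in pile $(i,j,\ell)$, where $\langle x,0\rangle\in\pi_i$ and $\langle x,1\rangle\in\pi_j$. Shuffle each pile by giving every example an independent uniform key $u\in[0,1]$ and sorting, with small keys on top.¹

2. **Cut.** A *cut* divides each pile into a top and a bottom, either of which may be empty, and relabels the tops 1 and the bottoms 0. For every cut, run $B$ on the relabelled examples in the order in which they were drawn. Use the same random bits for all runs.

3. **Test.** Select one of the resulting hypotheses by Theorem 2, with confidence $\delta/3$.

There are at most $(m+1)^{2k^2}$ cuts, so the running time is polynomial. It suffices to exhibit a cut whose relabelled sample is distributed as $m$ independent draws from $EX_{CN}^{\eta_b}(f,D)$.

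For each $i$ and $j$, let $L_{ij}$ be the affine function with
$$L_{ij}(\eta_i)=\eta_b,\qquad L_{ij}(1-\eta_j)=1-\eta_b.$$
It maps $[\eta_i,1-\eta_j]$ onto the subinterval $[\eta_b,1-\eta_b]$, so its slope lies in $(0,1]$. Therefore
$$0\le\eta_b-\eta_i\le L_{ij}(0)\le L_{ij}(1)\le1-\eta_b+\eta_j\le1.$$

Consider the cut in which the top of pile $(i,j,\ell)$ consists of the examples with key $u\le L_{ij}(\ell)$. The learner cannot identify this cut, but always tries it. Each relabelled example is a fixed function of its own triple $(x,\ell,u)$, so the relabelled examples are independent, and each has $x$ distributed according to $D$.

Now fix $x$, which fixes $i$ and $j$. The old label $\ell$ has mean $\eta_i$ if $f(x)=0$, and mean $1-\eta_j$ if $f(x)=1$. Since $L_{ij}$ is affine,
$$\Pr[\text{new label}=1\mid x]\;=\;\mathbf E[L_{ij}(\ell)\mid x]\;=\;L_{ij}(\mathbf E[\ell\mid x])\;=\;\begin{cases}\eta_b&\text{if }f(x)=0,\\[2pt] 1-\eta_b&\text{if }f(x)=1.\end{cases}$$
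This is exactly classification noise of rate $\eta_b$. On this cut, $B$ returns a hypothesis of error at most $\gamma\varepsilon$, except with probability $\delta/3$. The test then returns one of error at most $\varepsilon$, except with probability $\delta/3$. □

¹ *Only the order of the keys matters. Their first $\lceil\log_2(3m^2/\delta)\rceil$ bits determine it except with probability $\delta/3$. Thus fair coins suffice, with total failure probability at most $\delta$.*

As an example, suppose that false positives and false negatives have different rates. Then only two piles are used, the examples labelled 0 and those labelled 1, and there are at most $(m+1)^2$ cuts.

Three extensions need no further argument.

- **Unknown partitions.** Suppose that $\Pi$ is known only to lie in a polynomial-size set $P$ of partitions, as in [4]. Perform steps 1 and 2 for each member of $P$, and test all the hypotheses together.
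- **CN learners.** The proof never looks inside $B$, so any learner for classification noise can take its place. Hence every CN learnable class is CPCN learnable, which is the theorem of [10].
- **Restricted learners.** The distribution $D$ is never altered, and the output is a hypothesis produced by $B$. The result therefore also holds for learning under a specific distribution and for learning with a prescribed hypothesis class.

## 5 Complexity of CPCN Learning

Theorem 3 is now fully proved. Decatur also gives explicit bounds on the number of examples and on the number of runs of the SQ algorithm. To obtain these we return to his strategy of guessing rates, where a line through two points again replaces the algebra. Written out, the estimator below is a pointwise form of his Equation (2), and is the corrected loss of Natarajan, Dhillon, Ravikumar and Tewari [9]. The unevenly spaced guesses follow Aslam and Decatur [2]. Logarithms inside $O(\cdot)$ are taken to be at least 1.

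**Theorem 4** *Let an SQ algorithm for $\mathcal F$, at accuracy $\gamma\varepsilon$ and confidence $\delta/3$, make at most $N$ queries of tolerance at least $\tau$. Suppose that $\Pi$ lies in a known set $P$, and that all but $r$ of the rates are known to within $\gamma\tau/2$. Then $\mathcal F$ can be learned with $G=|P|\cdot O(\tau^{-1}\log(1/\gamma))^r$ runs of the algorithm and*
$$O\!\left(\frac{N}{\tau^2\gamma^2}\log\frac N\delta+\frac1{\varepsilon\gamma^2}\log\frac G\delta\right)$$
*CPCN examples.*

**Proof:** Call a guess $g_i\in[0,\eta_b]$ *close* if $|g_i-\eta_i|\le(\tau/2)(1/2-g_i)$. The given estimates, truncated to $[0,\eta_b]$, are close. For each remaining rate, try all nonnegative numbers of the form $1/2-\gamma(1+\tau/2)^a$ with $a=0,1,\dots$. The smallest of these that is at least $\eta_i$ is close. Make one run for each partition in $P$ and each tuple of guesses.

Consider a query $\chi$ and a point $x$ with $\langle x,0\rangle\in\pi_i$ and $\langle x,1\rangle\in\pi_j$. Let $\Lambda_x$ be the affine function with
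$$\Lambda_x(g_i)=\chi(x,0),\qquad\Lambda_x(1-g_j)=\chi(x,1).$$
Its slope has magnitude at most $1/(1-g_i-g_j)\le1/(2\gamma)$, so $|\Lambda_x(\ell)|\le1/\gamma$. Draw $N$ independent batches of examples, and answer the $q$-th query of every run by averaging $\Lambda_x(\ell)$ over the $q$-th batch.

Fix a run with the correct partition and close guesses. Then $\mathbf E[\ell\mid x]$ is within $(\tau/2)(1-g_i-g_j)$ of $g_i$ if $f(x)=0$, and of $1-g_j$ if $f(x)=1$. Hence $\mathbf E[\Lambda_x(\ell)\mid x]$ is within $\tau/2$ of $\chi(x,f(x))$. By Hoeffding's inequality, batches of size $O(\log(N/\delta)/(\tau\gamma)^2)$ make all answers in this run valid, except with probability $\delta/3$. So with probability at least $1-2\delta/3$ we obtain a hypothesis of error at most $\gamma\varepsilon$.

For the test we use Bernstein's inequality [3]. It states that the average of $s$ independent copies of a variable with variance at most $v$, lying within 2 of its mean, deviates from that mean by $t$ or more with probability at most $2\exp(-st^2/(2v+4t/3))$. Apply it to
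$$Z_h=\mathbf 1[h(x)\ne\ell]-\mathbf 1[f(x)\ne\ell].$$
Since $\mathbf E Z_h^2=\mathrm{err}(h)$, we may take $v=\max(\mathrm{err}(h),\varepsilon)$ and $t=\gamma v/2$. The bound is then at most $2e^{-s\gamma^2\varepsilon/10}$.

With $s=\lceil10\ln(6G/\delta)/(\varepsilon\gamma^2)\rceil$, none of the $G$ averages deviates this much, except with probability $\delta/3$. By (1), the average of $Z_h$ is then below $3\gamma\varepsilon/2$ for the good hypothesis, and above $3\gamma\varepsilon/2$ whenever $\mathrm{err}(h)>\varepsilon$. These averages order the hypotheses as their numbers of disagreements do, so the selected hypothesis has error at most $\varepsilon$. □

For comparison, the simulation in [4] makes $|P|\,(9k^2/(\tau\gamma))^r$ runs. For a known partition and $\tau\le\varepsilon$, our sample bound reduces to the expression stated there,
$$O\!\left(\frac{N}{\tau^2\gamma^2}\log\frac N\delta+\frac1{\varepsilon\gamma^2}\log\log\frac1\gamma\right).$$
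Here $N$ and $\tau$ are measured at accuracy $\gamma\varepsilon$, for the reason given after Theorem 2.
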